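# Optimality systems for elliptic variational-hemivariational inequalities without relaxed monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We derive first order necessary conditions for the optimal control of an elliptic obstacle problem in $\Omega\subset\mathbb R^N$. Its nonmonotone term is the sum of a locally Lipschitz function and an arbitrary locally bounded measurable function $\gamma$ of the state. Downward jumps and unbounded variation are allowed, and no smallness or uniqueness condition is imposed. The conditions include a pointwise maximum condition and an adjoint equation in which the contribution of $\gamma$ is explicit. This equation holds outside a closed exceptional set, described in terms of the optimal state.

For general control operators, convex control costs and data in $L^q$ with $q>N$, we obtain a Fritz John system, provided the optimal state has no critical point at a level where $\gamma$ fails to be nondecreasing. An example shows that this proviso cannot be omitted. For unconstrained distributed controls with quadratic cost, an autonomous law, sufficiently smooth data and $N\le3$, no assumption on the optimal state is needed. There the system is qualified, and a weighted adjoint equation holds at all interior non-contact points, the critical ones included.

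*Keywords:* Hemivariational inequality, discontinuous nonlinearity, optimality system, regularity of optimal controls

*AMS Subject Classifications (2020)* 47J20, 49J40, 49K20, 49N60

## 1. Introduction

Hemivariational inequalities were introduced to describe nonmonotone laws, such as the sawtooth laws of adhesion and delamination [1]. This paper concerns necessary optimality conditions for their control. We consider the following problem, denoted by (OP).

Minimize
$$G(y,u)=g(y)+h(u) \tag{1.1}$$
over all pairs $(y,u)$ satisfying
$$\text{(VI-HVI)}\quad\begin{cases}Ay+\alpha(y-\psi)+\overline\partial j(\cdot,y)\ni f+Bu&\text{in }\Omega\\ y=0&\text{on }\partial\Omega.\end{cases}\tag{1.2}$$
Here $A$ is a linear elliptic operator, $\psi$ is the obstacle, and $\alpha$ is the subdifferential of the indicator function of $[0,\infty)$. The term $\overline\partial j$ is the Clarke gradient of $j(x,s)=\int_0^s\beta(x,\tau)\,d\tau$.

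Peng and Kunisch [2] prove the existence of optimal pairs under growth conditions on $\beta$. Their optimality conditions need more, namely the relaxed monotonicity condition
$$\frac{\beta(x,s_1)-\beta(x,s_2)}{s_1-s_2}\ge-m\qquad(s_1\ne s_2),\tag{1.3}$$
with $m$ so small that $A-m$ is coercive. Their complete system [2, Theorem 5.4] requires, in addition, that $\beta$ be locally Lipschitz. Upward jumps are admitted in [2, Theorem 4.6], but the corresponding multiplier is known only as a weak limit. Its description is posed as a question in [2, Remark 4.7].

Condition (1.3) excludes every downward jump, and hence the sawtooth laws. Without it the state need not be unique, and the usual coercivity estimate for the regularized adjoint equations is lost.

We remove (1.3), the smallness condition and the continuity of $\beta$. We assume that
$$\beta(x,s)=\beta_0(x,s)+\gamma(s),\tag{1.4}$$
where $\beta_0$ is locally Lipschitz in $s$ and $\gamma\in L^\infty_{\rm loc}(\mathbb R)$ is arbitrary. Let $\underline\gamma$ and $\overline\gamma$ be the essential lower and upper envelopes of $\gamma$. The adjoint equation of our main result, Theorem 5.1, reads
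$$Ap+\eta p+p^+\overline\gamma{}'(y^*)-p^-\underline\gamma'(y^*)+z=\kappa w\quad\text{in }\Omega\setminus\Sigma .\tag{1.5}$$
Here $\eta\in\overline\partial\beta_0(\cdot,y^*)$, $w\in\overline\partial g(y^*)$, and $z$ is a measure on the contact set. The derivatives of the envelopes are explicit distributions. The set $\Sigma$ contains only points at whose level $\gamma$ is not locally constant. We treat two situations.

**(a)** The control operator is general, $h$ is convex and may contain constraints, and the data lie in $L^q$ with $q>N$. We assume that $\nabla y^*\neq0$ at the levels near which $\gamma$ is not nondecreasing. Then $\Sigma$ consists of critical points of $y^*$, and we obtain a nonzero pair $(\kappa,p)\in[0,\infty)\times H_0^1(\Omega)$. The assumption on $\nabla y^*$ is void if $\gamma$ is nondecreasing, and it cannot be dropped in general. For $\gamma=0$, data in $L^2$ suffice when $N\le3$, and the system of [2, Theorem 5.4] is recovered.

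**(b)** The control is distributed and unconstrained with quadratic cost, the law is autonomous, $N\le3$, and $f$ and the coefficients are sufficiently smooth. Here nothing is assumed about $y^*$. We prove that $y^*\in W^{2,r}_{\rm loc}$ for all $r<\infty$ off the contact set, and that (1.5) holds with $\kappa=1$. In this case $\Sigma$ may also contain contact and boundary points. The adjoint equation multiplied by $\nabla y^*$ holds in divergence form on the whole non-contact set, including its intersection with $\Sigma$.

We comment briefly on earlier work. Optimality systems for monotone graphs go back to [3, 4, 5], and early results for hemivariational inequalities are in [6]. Strong stationarity is known for Lipschitz monotone laws [7] and for inequalities of the second kind [8, 9], and a multiplier rule is known for $\operatorname{sgn}(y)|y|^a$ with $0<a<1$ [10]. For an upward jump, the surface measure with density $1/|\nabla y|$ was found by Christof and Meyer [11], under assumptions on the level set. Smooth nonmonotone equations with several states are treated in [12, 13] and, recently, in [14]. The state equation with one downward jump is the unstable free boundary problem studied in [15]. We know of no earlier optimality system with an explicit adjoint equation that covers downward jumps or merely measurable laws.

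Several of our tools are borrowed. The penalization of the state equation is taken from [12], and the shifted penalty for the obstacle from [16]. The maximum condition is modelled on Clarke's Hamiltonian theory [17]. The regularity proof follows the ideas of Chipot and Evans [18] and of Caffarelli and Peral [19]. The weighted equation is the analogue of the inner variation identity for fourth order free boundary problems [20].

Section 2 collects preliminary facts. Section 3 describes the state system and defines the derivative of a measurable law along a state. Section 4 contains the approximation and regularity results (Theorems 4.1–4.3). In Section 5 we prove the optimality system (Theorem 5.1) and give two examples.

## 2. Preliminaries

Let $\Omega\subset\mathbb R^N$ be a bounded domain with smooth boundary, and put $V=H_0^1(\Omega)$ and $H=L^2(\Omega)$. We write $(v_1,v_2)=\int_\Omega v_1v_2\,dx$ and $t^\pm=\max\{\pm t,0\}$. Supports of functions are closed subsets of $\overline\Omega$. For a ball $D$, we denote by $tD$ its concentric dilate and put $[F]_D=(|D|^{-1}\int_DF^2\,dx)^{1/2}$. The constant $C$ may vary, but never depends on the approximation index $n$.

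Throughout,
$$Ay=-\operatorname{div}(M\nabla y)+a_0y,$$
where $M\in C^1(\overline\Omega)^{N\times N}$ is symmetric and uniformly positive definite, and $a_0\ge0$ is a constant. We use two standard facts of elliptic theory; see [21, Chapters 8, 9].

**(E1)** For $1<r<\infty$, $A$ is an isomorphism from $W^{2,r}\cap W^{1,r}_0$ onto $L^r$ and from $W_0^{1,r}$ onto $W^{-1,r}$. The usual interior estimates hold. By cutting off and duality, $v\in L^r_{\rm loc}$ and $Av\in W^{-1,r}_{\rm loc}$ imply $v\in W^{1,r}_{\rm loc}$.

**(E2)** If $D\subset\Omega$ is a ball, $v\in L^2(D)$ and $Av=0$ in $D$, then $\|v\|_{L^\infty(\frac12D)}\le C_0[v]_D$, with $C_0$ independent of $D$.

Let $g$ be Lipschitz on bounded subsets of $H$. Its Clarke gradient $\overline\partial g(y)$ is convex, weakly compact and locally bounded, and $g^0(y;v)=\max\{(w,v):w\in\overline\partial g(y)\}$. The graph of $\overline\partial g$ is sequentially closed for the strong-weak topology [17].

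We also need the following special case of [22, Theorem 4.2.3], which originates in [19].

**Lemma 2.1.** *For $2<r<\infty$ and $C_0\ge1$ there is $\delta_0=\delta_0(N,r,C_0)>0$ with the following property. Let $D_0$ be a ball, $F\in L^2(4D_0)$ and $C_1\geq0$. Suppose that for each ball $D$ with $4D\subset4D_0$ there is a function $F_D$ such that*
$$\|F_D\|_{L^\infty(2D)}\le C_0[F]_{4D},\qquad [F-F_D]_{2D}\le\delta_0[F]_{4D}+C_1 .$$
*Then $\|F\|_{L^r(D_0)}\le C([F]_{4D_0}+C_1)$, where $C$ depends only on $N,r,C_0$ and $D_0$.*

## 3. The state system and the derivative of the law

The following hypotheses are in force from now on.

**H($\beta$)** The function $\beta$ has the form (1.4) with $\gamma\in L^\infty_{\rm loc}(\mathbb R)$. The function $\beta_0$ is measurable in $x$, and $\beta_0(\cdot,0)\in L^\infty(\Omega)$. It is Lipschitz in $s$ on bounded intervals, uniformly in $x$.

**H($B$)** We have $2\le q<\infty$ and $q>N/2$. The Banach space $U$ is reflexive, and $B:U\to L^q(\Omega)$ is linear and bounded. Moreover, $f\in L^q(\Omega)$, $\psi\in W^{2,q}(\Omega)$, and $\psi\le0$ on $\partial\Omega$.

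**H($G$)** The functional $g$ is Lipschitz on bounded subsets of $H$, and $h:U\to\mathbb R\cup\{+\infty\}$ is proper, convex and lower semicontinuous.

The next hypothesis is used only where it is mentioned.

**H(D)** We have $N\le3$, $q=2$, $U=H$, $B=\mathrm{id}$ and $h(u)=\frac\nu2\|u\|_H^2$ with $\nu>0$. Moreover, $f\in W^{1,\infty}(\Omega)$, $M$ is of class $C^2$, and $\beta_0$ does not depend on $x$.

Put
$$\underline\gamma(s)=\lim_{\delta\downarrow0}\operatorname*{ess\,inf}_{|\tau-s|<\delta}\gamma(\tau),\qquad \overline\gamma(s)=\lim_{\delta\downarrow0}\operatorname*{ess\,sup}_{|\tau-s|<\delta}\gamma(\tau).$$
By [17, Example 2.2.5], $\overline\partial j(x,s)=\beta_0(x,s)+[\underline\gamma(s),\overline\gamma(s)]$. Hence
$$j^0(x,s;t)=\beta_0(x,s)t+t^+\overline\gamma(s)-t^-\underline\gamma(s).\tag{3.1}$$

The space $Y=W^{2,q}(\Omega)\cap V$ is compactly embedded in $C(\overline\Omega)$. We call $(y,u)\in Y\times U$ *admissible* if there are $\xi\in L^\infty(\Omega)$ and $\lambda\in L^q(\Omega)$ such that, a.e. in $\Omega$,
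$$\begin{cases}Ay+\beta_0(\cdot,y)+\xi-\lambda=f+Bu\\ \underline\gamma(y)\le\xi\le\overline\gamma(y),\quad \lambda\ge0,\quad y\ge\psi,\quad\lambda(y-\psi)=0.\end{cases}\tag{3.2}$$
By the Lewy–Stampacchia inequality, this describes the bounded weak solutions of (1.2).

An admissible pair $(y^*,u^*)$ of finite cost is a *local optimal pair* if, for some $\rho>0$, it minimizes $G$ among the admissible pairs in
$$\mathcal N=\{(y,u)\in Y\times U:\ \|y-y^*\|_{C(\overline\Omega)}\le\rho,\ \|u-u^*\|_U\le\rho\}.$$
Problems without an obstacle are included by taking for $\psi$ a sufficiently negative constant.

Let $S$ be the support of the distribution $\gamma'$. Let $S_-\subset S$ be the complement of the largest open set on which $\gamma'\ge0$. If $\gamma$ is a step function, $S$ is the set of its jumps and $S_-$ is the set of its downward jumps.

**Definition 3.1.** Let $O\subset\overline\Omega$ be relatively open, and let $r>N$, $r\ge2$. A function $y\in C(\overline\Omega)$ is *transversal in $O$* if each point of $O\cap y^{-1}(S)$ has a neighbourhood in $\overline\Omega$ on which $y\in W^{2,r}$ and $\nabla y\ne0$.

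Given a compact set $K\subset O$, choose $\chi\in C^1(\overline\Omega)$ which equals one near $K\cap y^{-1}(S)$ and is supported in the union of these neighbourhoods. Put $e=\chi\nabla y/|\nabla y|^2\in W^{1,r}(\Omega)^N$. Let $b$ be a locally bounded Borel function that is locally constant on $\mathbb R\setminus S$. We define
$$\langle b'(y),v\rangle=-\int_\Omega b(y)\operatorname{div}(ve)\,dx\tag{3.3}$$
for $v\in W_0^{1,1}(\Omega)\cap L^{r'}(\Omega)$ with support in $K$.

Elements of $V$, and products of two such elements, belong to $W_0^{1,1}\cap L^{r'}$. The proof below, applied to $y_n=y$ and to mollifications of $b$, shows that (3.3) does not depend on $\chi$.

**Lemma 3.2.** *In the setting of Definition 3.1, let $y_n\to y$ in $C(\overline\Omega)$, and weakly in $W^{2,r}$ near each point of $O\cap y^{-1}(S)$. Let $b_n$ be smooth and locally uniformly bounded, with $b_n\to b$ a.e. Suppose that $b_n'(s)=0$ whenever $\operatorname{dist}(s,S)>\varepsilon_n$, where $\varepsilon_n\to0$. Then:*

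(i) *$b_n(y_n)\to b(y)$ in $L^1(K)$.*

(ii) *For each $\delta>0$, all large $n$ and all $v\in V$ supported in $K$,*
$$|(b_n'(y_n),v^2)|\le\delta\|v\|_V^2+C_\delta\|v\|_H^2 .$$

(iii) *If $v_n\to v$ and $\tilde v_n\to\tilde v$ weakly in $V$, and the $v_n$ are supported in $K$, then*
$$(b_n'(y_n),v_n)\to\langle b'(y),v\rangle,\qquad (b_n'(y_n),v_n\tilde v_n)\to\langle b'(y),v\tilde v\rangle .$$

*Proof.* Near $\operatorname{supp}\chi$ we have $y_n\to y$ in $C^1$. We can cover this set by finitely many balls, on each of which one directional derivative of $y_n$ is bounded away from zero, uniformly for large $n$. Near $\partial\Omega$ we use $C^1$ extensions. Integration along lines gives
$$\int_{\operatorname{supp}\chi}|c(y_n)|\,dx\le C\|c\|_{L^1(I)}$$
for every Borel function $c$, where $I$ is a fixed bounded interval. The same bound holds for $y$. Apply it to $c=b_n-b$ and to $c=b-\tilde b$, with $\tilde b$ continuous and close to $b$ in $L^1(I)$. This gives $b_n(y_n)\to b(y)$ in $L^1(\operatorname{supp}\chi)$.

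On $K\setminus\{\chi=1\}$, the function $y$ stays at a positive distance from $S$. There, for large $n$, we have $b_n'(y_n)=0$ and $b_n(y_n)=b_n(y)\to b(y)$. This proves (i).

The fields $e_n=\chi\nabla y_n/|\nabla y_n|^2$ converge to $e$ uniformly and weakly in $W^{1,r}$. On $K$ we have $b_n'(y_n)=e_n\cdot\nabla(b_n(y_n))$. Therefore
$$(b_n'(y_n),v)=-\int_\Omega b_n(y_n)\,(e_n\cdot\nabla v+v\operatorname{div}e_n)\,dx\tag{3.4}$$
for all $v$ as in (3.3). Replacing $v$ by $v^2$ gives
$$|(b_n'(y_n),v^2)|\le C\big(\|v\|_H\|v\|_V+\|v\|_{L^{2r'}}^2\big).$$
Since $V$ is compactly embedded in $L^{2r'}$, (ii) follows.

For (iii), insert $v_n$ or $v_n\tilde v_n$ in (3.4). Each weakly convergent factor $\nabla v_n$, $\nabla\tilde v_n$ or $\operatorname{div}e_n$ is multiplied by a factor that converges strongly in the dual space. This follows from (i), the boundedness of $b_n(y_n)$ and the same compact embedding. □

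**Remark 3.3.** Let $\gamma$ be a step function with jumps $c_k$, of either sign, at the points $s_k$. The divergence theorem gives
$$\langle\overline\gamma{}'(y),v\rangle=\langle\underline\gamma'(y),v\rangle=\sum_kc_k\int_{\{y=s_k\}}\frac{v}{|\nabla y|}\,d\mathcal H^{N-1}.$$
More generally, if $\underline\gamma=\overline\gamma$ a.e., the two terms containing $\gamma$ in (1.5) add up to the linear term $p\,\overline\gamma{}'(y^*)$. Otherwise their sum can be nonlinear in $p$.

## 4. Approximation results and regularity

Fix a local optimal pair $(y^*,u^*)$ and functions $\xi^*,\lambda^*$ as in (3.2). All states below take values in a fixed bounded interval. Let $L$ be a Lipschitz constant of $\beta_0$ on a sufficiently large neighbourhood of this interval.

Without (1.3), a smoothed equation need not have solutions near $y^*$. We therefore approximate the graph of $\overline\partial j$ from outside. Let $\omega_n$ be a standard mollifier supported in $[-1/n,1/n]$. Define $\beta_n(x,\cdot)=\omega_n*\beta_0(x,\cdot)$ and
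$$\overline\gamma_n=\omega_n*\Big(\operatorname*{ess\,sup}_{|\tau-\cdot|<2/n}\gamma(\tau)\Big)+\frac{L+1}n,\qquad
\underline\gamma_n=\omega_n*\Big(\operatorname*{ess\,inf}_{|\tau-\cdot|<2/n}\gamma(\tau)\Big)-\frac{L+1}n .$$
On the relevant interval,
$$|\beta_n-\beta_0|\le\frac Ln,\qquad \underline\gamma_n<\underline\gamma-\frac Ln,\qquad\overline\gamma_n>\overline\gamma+\frac Ln.\tag{4.1}$$
The functions $\underline\gamma_n,\overline\gamma_n$ converge pointwise to $\underline\gamma,\overline\gamma$. If $s_n\to s$, then
$$\liminf\underline\gamma_n(s_n)\ge\underline\gamma(s),\qquad\limsup\overline\gamma_n(s_n)\le\overline\gamma(s).\tag{4.2}$$
Their derivatives vanish at distance greater than $3/n$ from $S$, and are nonnegative at distance greater than $3/n$ from $S_-$.

For the obstacle we use $\Lambda_n(y)=(\lambda^*+n(\psi-y))^+$, which satisfies $\Lambda_n(y^*)=\lambda^*$. For measurable $\theta:\Omega\to[0,1]$, define the residual
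$$R_n(y,u,\theta)=Ay+\beta_n(\cdot,y)+\theta\overline\gamma_n(y)+(1-\theta)\underline\gamma_n(y)-\Lambda_n(y)-f-Bu .$$
Problem $(\mathrm{OP})_n$ is to minimize
$$G(y,u)+\frac12\|y-y^*\|_H^2+\frac\iota2\|u-u^*\|_U^2+\frac nq\|R_n(y,u,\theta)\|_{L^q}^q\tag{4.3}$$
over $(y,u)\in\mathcal N$ and all such $\theta$. We take $\iota=0$ when H(D) is assumed, and $\iota=1$ otherwise.

By (E1), minimizing sequences are bounded in $Y\times U\times L^\infty$. The direct method thus gives a minimizer $(y_n,u_n,\theta_n)$. We denote its residual by $R_n$ and put
$$\xi_n=\theta_n\overline\gamma_n(y_n)+(1-\theta_n)\underline\gamma_n(y_n),\qquad\lambda_n=\Lambda_n(y_n).$$

**Theorem 4.1.** *Along a subsequence, $y_n\to y^*$ weakly in $Y$, $u_n\to u^*$ in $U$, $h(u_n)\to h(u^*)$ and $R_n\to0$ in $L^q$. Moreover, $\xi_n\to\xi$ weakly star in $L^\infty$ and $\lambda_n\to\lambda$ weakly in $L^q$, where $(y^*,u^*,\xi,\lambda)$ satisfies (3.2).*

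*Proof.* By (4.1), there is $\theta$ with $R_n(y^*,u^*,\theta)=0$. The minimum of (4.3) is therefore at most $G(y^*,u^*)$. Since $G$ is bounded below on $\mathcal N$, we get $R_n\to0$ in $L^q$.

It follows that $F_n=Ay_n-\lambda_n$ is bounded in $L^q$. Put $v_n=(\psi-y_n)^+\in V\cap L^\infty$. We have $\lambda_n\ge nv_n$ and $(A(y_n-\psi),v_n^{q-1})\le0$. Hence
$$n\|v_n\|_{L^q}^q\le(\lambda_n,v_n^{q-1})\le(A\psi-F_n,v_n^{q-1}),$$
and $nv_n$ is bounded in $L^q$. Since $0\le\lambda_n\le\lambda^*+nv_n$, the sequence $\lambda_n$ is bounded in $L^q$, and $y_n$ is bounded in $Y$.

Pass to weak limits $\bar y,\bar u,\xi,\lambda$. Then $\bar y\ge\psi$ and $\lambda\ge0$. Where $\lambda_n>0$ we have $y_n-\psi<\lambda^*/n$. Thus $(\lambda_n,y_n-\psi)\le(\lambda_n,\lambda^*)/n\to0$, which gives $\lambda(\bar y-\psi)=0$. By (4.2) and Fatou's lemma, $\underline\gamma(\bar y)\le\xi\le\overline\gamma(\bar y)$. So $(\bar y,\bar u)$ is admissible and lies in $\mathcal N$.

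Consequently,
$$\liminf G(y_n,u_n)\ge G(\bar y,\bar u)\ge G(y^*,u^*).$$
Comparison with the upper bound for (4.3) shows that $\bar y=y^*$, $h(u_n)\to h(\bar u)=h(u^*)$ and $\iota\|u_n-u^*\|_U\to0$.

Under H(D), the pair $(y^*,(\bar u+u^*)/2)$ is also admissible and lies in $\mathcal N$. Strict convexity of $h$ forces $\bar u=u^*$. The convergence of the norms then gives $u_n\to u^*$ in $H$. □

From now on $n$ is so large that the constraints defining $\mathcal N$ are inactive.

**Theorem 4.2.** *The function $p_n=-n|R_n|^{q-2}R_n$ belongs to $H^2(\Omega)\cap V$. Put $\eta_n=\partial_s\beta_n(\cdot,y_n)$. There are $w_n\in\overline\partial g(y_n)$, $\sigma_n\in L^\infty(\Omega)$ and $\epsilon_n\in U^*$, with $\|\epsilon_n\|\le\iota\|u_n-u^*\|_U$, such that*
$$Ap_n+\eta_np_n+p_n^+\overline\gamma_n'(y_n)-p_n^-\underline\gamma_n'(y_n)+\sigma_np_n=w_n+y_n-y^*,\tag{4.4}$$
$$p_n\xi_n=p_n^+\overline\gamma_n(y_n)-p_n^-\underline\gamma_n(y_n),\tag{4.5}$$
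$$B^*p_n+\partial h(u_n)\ni\epsilon_n .\tag{4.6}$$
*Here $0\le\sigma_n\le n$. We have $\sigma_n=n$ where $\lambda_n>0$, and $\sigma_n=0$ where $\lambda^*+n(\psi-y_n)<0$.*

*Proof.* Variation of $u$ gives (4.6). Variation of $\theta$ gives
$$\big(p_n,(\theta-\theta_n)(\overline\gamma_n(y_n)-\underline\gamma_n(y_n))\big)\le0\quad\text{for all }\theta.$$
Thus $\theta_n=1$ where $p_n>0$, and $\theta_n=0$ where $p_n<0$. This proves (4.5).

Put $c_n=\eta_n+\theta_n\overline\gamma_n'(y_n)+(1-\theta_n)\underline\gamma_n'(y_n)$. Let $\mathcal S_n$ be the convex, weakly star compact set of functions with the properties stated for $\sigma_n$. The directional derivative of $-\Lambda_n$ at $y_n$ in a direction $v\in Y$ equals $\sigma v$ for some $\sigma\in\mathcal S_n$. Variation of $y$ therefore shows that, for each $v\in Y$, there are $w\in\overline\partial g(y_n)$ and $\sigma\in\mathcal S_n$ with
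$$(w+y_n-y^*,v)-(p_n,Av+c_nv+\sigma v)\ge0 .$$
As $(w,\sigma)$ varies, the functionals on the left form a convex, weakly compact subset of $Y^*$. By the separation theorem this set contains zero.

Hence, for some $(w_n,\sigma_n)$, the function $p_n\in L^{q'}$ solves $Ap_n=w_n+y_n-y^*-(c_n+\sigma_n)p_n$ in the sense of transposition. As $c_n+\sigma_n$ is bounded, repeated use of (E1) gives $p_n\in H^2\cap V$. Inserting the values of $\theta_n$ yields (4.4). □

Let $\Omega_+=\{x\in\Omega:y^*(x)>\psi(x)\}$. On each compact subset of $\Omega_+$ we have $\lambda_n=\sigma_n=0$ for large $n$.

Under H(D), the control $u_n$ is a priori bounded only in $L^2$. For $N\ge2$ this does not make $\nabla y_n$ continuous. The next theorem uses minimality to obtain better bounds.

**Theorem 4.3.** *Assume H(D). For every $r<\infty$ and every open set $\Omega'\Subset\Omega_+$, the norms $\|y_n\|_{W^{2,r}(\Omega')}$ and $\|u_n\|_{L^r(\Omega')}$ are bounded for large $n$. In particular, $y^*\in W^{2,r}_{\rm loc}(\Omega_+)$ and $u^*\in L^r_{\rm loc}(\Omega_+)$.*

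*Proof.* Put $T_n=R_n+u_n$ and $\nu_n=\nu n/(n+\nu)$. From $p_n=-nR_n=-\nu u_n$ we obtain
$$T_n=-\frac{p_n}{\nu_n},\qquad u_n=\frac{n}{n+\nu}T_n,\qquad h(u_n)+\frac n2\|R_n\|_H^2=\frac{\nu_n}2\|T_n\|_H^2.\tag{4.7}$$
Moreover, $T_n\to u^*$ in $H$. Fix $x_0\in\Omega_+$ and a small ball $D_0$ centred at $x_0$ with $4D_0\Subset\Omega_+$. For large $n$ we have $|T_n-Ay_n|\le C$ on $4D_0$.

Let $D\subset4D_0$ be a ball of radius $t$. The space $A(H_0^2(D))$ is closed in $L^2(D)$. Let $Ad$, with $d\in H^2_0(D)$, be the orthogonal projection of $Ay_n$ onto it. Extend $d$ by zero and put $v=y_n-d$. Then $A(Av)=0$ in $D$, and
$$[Ay_n]_D^2=[Av]_D^2+[Ad]_D^2 .\tag{4.8}$$
By (E1), the embedding $H^2\subset C(\overline\Omega)$ and Poincaré's inequality,
$$\|d\|_{C(\overline\Omega)}\le C\|Ay_n\|_{L^2(D)},\qquad\|d\|_H\le Ct^2\|Ay_n\|_{L^2(D)} .$$
Since $T_n$ converges in $H$, the norm $\|Ay_n\|_{L^2(4D_0)}$ is as small as we wish, uniformly for large $n$, once $D_0$ is small. In particular, $\Lambda_n(v)=0$ on $D$.

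Put $T=R_n(v,0,\theta_n)$ and $u=nT/(n+\nu)$. Then $T=T_n$ outside $D$, and $|T-Av|\le C$ in $D$. For small $D_0$ and large $n$, the pair $(v,u)$ lies in $\mathcal N$, whatever the ball $D\subset 4D_0$. Comparing $(y_n,u_n,\theta_n)$ with $(v,u,\theta_n)$ in (4.3) gives
$$\frac{\nu_n}2\big(\|T_n\|^2_{L^2(D)}-\|T\|^2_{L^2(D)}\big)\le C\|d\|_H\le Ct^2\|Ay_n\|_{L^2(D)} .$$
Since $N\le3$, we have $t^2\le C|D|^{1/2}$. Dividing by $|D|$ and using (4.8), we find
$$[Ad]_D^2\le C\big(1+[Ay_n]_D\big).$$
By Young's inequality and (E2), for every $\delta>0$,
$$[Ay_n-Av]_D\le\delta[Ay_n]_D+C_\delta,\qquad\|Av\|_{L^\infty(\frac12D)}\le C_0[Ay_n]_D .$$
These estimates, used on the balls $4D$, are the hypotheses of Lemma 2.1 for $F=Ay_n$. Hence $Ay_n$ is bounded in $L^r(D_0)$ for each $r<\infty$. A covering argument, (4.7) and the interior estimates in (E1) finish the proof. □

## 5. Optimal control of the obstacle problem with a measurable nonmonotone perturbation

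We distinguish two cases and define a closed set $\Sigma\subset\overline\Omega$ in each.

**(a)** Either $\gamma=0$, or $q>N$ and $\nabla y^*(x)\ne0$ for all $x\in\overline\Omega$ with $y^*(x)\in S_-$. We put
$$\Sigma=\{x\in\overline\Omega:\ y^*(x)\in S,\ \nabla y^*(x)=0\},$$
which is empty if $\gamma=0$.

**(b)** H(D) holds. Then $y^*\in C^1(\Omega_+)$ by Theorem 4.3, and we put
$$\Sigma=\{x\in\overline\Omega:\ y^*(x)\in S\}\setminus\{x\in\Omega_+:\nabla y^*(x)\ne0\}.$$

In both cases $y^*$ is transversal in $O=\overline\Omega\setminus\Sigma$. Let $\mathcal T$ be the set of all $\phi\in C^1(\overline\Omega)$ with support in $O$.

**Theorem 5.1.** *Assume H($\beta$), H($B$) and H($G$). Let $(y^*,u^*)$ be a local optimal pair of (OP), and suppose that (a) or (b) holds. Then there exist functions $\xi,\lambda$ satisfying (3.2) with $(y^*,u^*)$, a number $\kappa\ge0$, functions $p\in H$, $w\in\overline\partial g(y^*)$, $\eta\in L^\infty(\Omega)$, and a Radon measure $z$ on $\Omega\setminus\Sigma$, with the following properties. We have $\phi p\in V$ for all $\phi\in\mathcal T$, and*
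$$\begin{cases}
Ap+\eta p+p^+\overline\gamma{}'(y^*)-p^-\underline\gamma'(y^*)+z=\kappa w&\text{in }\Omega\setminus\Sigma\\
(\beta_0(\cdot,y^*)+\xi)\,p=j^0(\cdot,y^*;p),\quad\lambda p=0&\text{a.e. in }\Omega\setminus\Sigma\\
\eta(x)\in\overline\partial\beta_0(x,y^*(x))&\text{a.e. in }\Omega\\
z=0\ \text{in }\Omega_+\setminus\Sigma,\quad\langle z,\phi^2p\rangle\ge0&\text{for all }\phi\in\mathcal T\\
\kappa(h(v)-h(u^*))+(p,B(v-u^*))\ge0&\text{for all }v\in\operatorname{dom}h .
\end{cases}\tag{5.1}$$
*The first equation extends $z$ to all test functions in $V$ with support in $O$. If $\Sigma=\emptyset$, then $z\in V^*$ and the measure $z$ is finite.*

*In case (a), $p\in V$ and $\kappa+\|p\|_H=1$. Moreover,*
$$\langle Ap,\phi^2p\rangle+(\eta p,\phi^2p)\le\kappa(w,\phi^2p)\tag{5.2}$$
*for all $\phi\in C^1(\overline\Omega)$ whose support does not meet $\{y^*\in S_-\}$.*

*In case (b), $\kappa=1$ and $p=-\nu u^*$. The second line of (5.1) holds a.e. in $\Omega$, and $p\ge0$ a.e. on $\{y^*=\psi\}$. For $i=1,\dots,N$,*
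$$-\operatorname{div}\big(M\nabla(p\,\partial_iy^*)-2pM\nabla\partial_iy^*\big)+p\operatorname{div}\big((\partial_iM)\nabla y^*\big)-\frac{\partial_i(p^2)}{2\nu}=w\,\partial_iy^*-p\,\partial_if\tag{5.3}$$
*in the sense of distributions in the whole of $\Omega_+$. Finally, $p\nabla y^*\in W^{1,6}_{\rm loc}(\Omega_+)^N$.*

*Proof.* By Theorems 4.1 and 4.3, Lemma 3.2 applies to $y_n$ with $b_n=\overline\gamma_n$ and with $b_n=\underline\gamma_n$. We use $r=q$ in case (a) and $r=4$ in case (b). If $\gamma=0$, the conclusions of that lemma are trivial.

Put $\kappa_n=(1+\|p_n\|_H)^{-1}$ in case (a) and $\kappa_n=1$ in case (b), and let $P_n=\kappa_np_n$. In case (b), $P_n=-\nu u_n\to-\nu u^*$ in $H$. Thus $P_n$ is bounded in $H$ in both cases. Along a subsequence, $\kappa_n\to\kappa$, $P_n\to p$ and $w_n\to w$ weakly in $H$, and $\eta_n\to\eta$ weakly star in $L^\infty$.

We have $w\in\overline\partial g(y^*)$. The value $\eta_n(x)$ is an average of $\partial_s\beta_0(x,\cdot)$ over an interval shrinking to $y^*(x)$. Its cluster points therefore lie in $\overline\partial\beta_0(x,y^*(x))$, and Fatou's lemma gives the third line of (5.1). The rest of the proof consists of four claims.

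*Claim 1: For every $\phi\in\mathcal T$,*
$$\|\phi P_n\|_V^2+\int_\Omega\sigma_n\phi^2P_n^2\,dx\le C_\phi.\tag{5.4}$$
*In case (a), $P_n$ is bounded in $V$.*

For $\phi\in C^1(\overline\Omega)$, multiply (4.4) by $\kappa_n\phi^2P_n$. This gives
$$\begin{aligned}&\langle A(\phi P_n),\phi P_n\rangle+\big(\overline\gamma_n'(y_n),(\phi P_n^+)^2\big)+\big(\underline\gamma_n'(y_n),(\phi P_n^-)^2\big)+(\sigma_n,\phi^2P_n^2)\\&\qquad=\big(\kappa_n(w_n+y_n-y^*)-\eta_nP_n,\phi^2P_n\big)+(M\nabla\phi\cdot\nabla\phi,P_n^2).\end{aligned}\tag{5.5}$$
The right-hand side is bounded. If $\phi\in\mathcal T$, Lemma 3.2(ii) lets us absorb the second and third terms into the first. This proves (5.4).

In case (a), choose $\chi\in\mathcal T$ with $0\le\chi\le1$ and $\chi=1$ near the compact set $\{y^*\in S_-\}$. This is possible because that set does not meet $\Sigma$. For large $n$, the functions $\overline\gamma_n'(y_n)$ and $\underline\gamma_n'(y_n)$ are nonnegative wherever $\chi\neq1$. Hence
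$$\big(\overline\gamma_n'(y_n),(P_n^+)^2\big)\ge\big(\overline\gamma_n'(y_n),(\chi P_n^+)^2\big)\ge-\delta\|P_n\|_V^2-C_\delta$$
for each $\delta>0$, and likewise for $\underline\gamma_n$ and $P_n^-$. Taking $\phi=1$ in (5.5) proves the claim.

It follows that $P_n\to p$ strongly in $H$ in both cases, and that $\phi P_n\to\phi p$ weakly in $V$ for $\phi\in\mathcal T$. In case (a) we get $p\in V$ and $\kappa+\|p\|_H=1$. For $\phi$ as in (5.2), the last three terms on the left of (5.5) are nonnegative for large $n$. Weak lower semicontinuity then gives (5.2). The last line of (5.1) follows from (4.6) and Theorem 4.1.

*Claim 2: The first and fourth lines of (5.1) hold.*

Let $v\in V$ have support in $O$, and choose a nonnegative $\phi\in\mathcal T$ equal to one near this support. Test (4.4) with $\kappa_nv$. Apply Lemma 3.2(iii) to the products of $v$ with $\phi P_n^\pm$. We find that $(\sigma_nP_n,v)$ converges to
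$$\langle z,v\rangle:=\kappa(w,v)-\langle Ap,v\rangle-(\eta p,v)-\langle\overline\gamma{}'(y^*),p^+v\rangle+\langle\underline\gamma'(y^*),p^-v\rangle .$$
This is the first line of (5.1). Since $\sigma_n$ eventually vanishes on compact subsets of $\Omega_+$, we have $z=0$ in $\Omega_+\setminus\Sigma$.

For $\phi\in\mathcal T$, drop the term containing $\sigma_n$ in (5.5) and pass to the lower limit, using Lemma 3.2(iii). This gives $\langle z,\phi^2p\rangle\ge0$.

To see that $z$ is a measure, test (4.4) with $\kappa_n\phi^2s_\varepsilon(P_n)$, where $s_\varepsilon(t)=\max\{-1,\min\{1,t/\varepsilon\}\}$. Discard the nonnegative term containing $s_\varepsilon'$ and let $\varepsilon\to0$. We obtain
$$\int_\Omega\sigma_n|P_n|\phi^2\,dx\le C-\int_\Omega M\nabla|P_n|\cdot\nabla(\phi^2)\,dx-\big(\overline\gamma_n'(y_n),\phi^2P_n^+\big)-\big(\underline\gamma_n'(y_n),\phi^2P_n^-\big).$$
The right-hand side is bounded, by (5.4) and Lemma 3.2(iii). So $z$ is a Radon measure on $\Omega\setminus\Sigma$. If $\Sigma=\emptyset$, we may take $\phi=1$, and then $z$ is finite and belongs to $V^*$.

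*Claim 3: The pointwise relations for $\xi$, $\lambda$ and $p$ hold.*

Multiply (4.5) by $\kappa_n$. The strong convergence of $P_n$ and Lemma 3.2(i) give
$$p\xi=p^+\overline\gamma(y^*)-p^-\underline\gamma(y^*)\quad\text{a.e. in }\Omega\setminus\Sigma.$$
By (3.1), this is the maximum condition in (5.1). Since $\sigma_n=n$ where $\lambda_n>0$, (5.4) implies
$$\int_\Omega\lambda_n|\phi P_n|\,dx\le\|\lambda_n\|_H\Big(\int_{\{\lambda_n>0\}}\phi^2P_n^2\,dx\Big)^{1/2}\le C_\phi n^{-1/2}.$$
Hence $\lambda p=0$ a.e. in $\Omega\setminus\Sigma$.

In case (b), let $\xi'\in L^\infty$ and $\lambda'\in H$ satisfy the second line of (3.2) with $y=y^*$. For $0\le t\le1$, the control $u^*+t(\xi'-\xi-\lambda'+\lambda)$ is admissible with the state $y^*$. Optimality gives
$$(p,\xi'-\xi)\le0,\qquad(p,\lambda'-\lambda)\ge0$$
for all such $\xi'$ and $\lambda'$. These inequalities yield both relations a.e. in $\Omega$, and $p\ge0$ a.e. on the contact set.

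*Claim 4: In case (b), equation (5.3) holds and $p\nabla y^*\in W^{1,6}_{\rm loc}(\Omega_+)^N$.*

For $P,y\in H^2(\Omega)$, put
$$E_i(P,y)=-\operatorname{div}\big(M\nabla(P\partial_iy)-2PM\nabla\partial_iy\big)+P\operatorname{div}\big((\partial_iM)\nabla y\big).$$
For smooth functions, the product rule and the formula $A\partial_iy=\partial_i(Ay)+\operatorname{div}((\partial_iM)\nabla y)$ give
$$E_i(P,y)=(AP)\,\partial_iy-\partial_i(P\,Ay)+(\partial_iP)\,Ay .\tag{5.6}$$
By density, (5.6) holds in the sense of distributions for all $P,y\in H^2(\Omega)$.

Fix $\Omega'\Subset\Omega_+$ and let $n$ be large. Put
$$k_n=\beta_n(y_n)+\xi_n,\qquad\zeta_n=\eta_np_n+p_n^+\overline\gamma_n'(y_n)-p_n^-\underline\gamma_n'(y_n).$$
By (4.4) and (4.7), in $\Omega'$ we have
$$Ap_n=w_n+y_n-y^*-\zeta_n,\qquad Ay_n=f-p_n/\nu_n-k_n .$$
The function $k_n$ may be discontinuous. However, (4.5) shows that
$$p_nk_n=p_n\beta_n(y_n)+p_n^+\overline\gamma_n(y_n)-p_n^-\underline\gamma_n(y_n)\in H^1(\Omega).$$
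Since $\nabla p_n=0$ a.e. on $\{p_n=0\}$, the chain rule gives
$$\partial_i(p_nk_n)-k_n\partial_ip_n=\zeta_n\partial_iy_n .$$
When these relations are inserted in (5.6), the two terms containing $\zeta_n$ cancel. What remains is
$$E_i(p_n,y_n)=(w_n+y_n-y^*)\,\partial_iy_n-p_n\partial_if+\frac{\partial_i(p_n^2)}{2\nu_n}\quad\text{in }\Omega'.$$
Now $p_n\to p$ in $H$, $y_n\to y^*$ weakly in $H^2$ and strongly in $V$, and $w_n\to w$ weakly in $H$. Passing to the limit proves (5.3).

By Theorem 4.3, $p$ and the second derivatives of $y^*$ belong to $L^r_{\rm loc}(\Omega_+)$ for all $r<\infty$. Also $w\,\partial_iy^*\in L^2_{\rm loc}\subset W^{-1,6}_{\rm loc}$, since $N\le3$. Thus (5.3) shows that $A(p\,\partial_iy^*)\in W^{-1,6}_{\rm loc}(\Omega_+)$, and (E1) completes the proof. □

In particular, in case (b) the product $u^*\nabla y^*$ is locally Hölder continuous in $\Omega_+$, however rough $\gamma$ is. So $u^*$ is locally Hölder continuous at the noncritical points of $\Omega_+$.

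**Corollary 5.2.** *In case (a), $\kappa>0$ under either of the following conditions.*

(i) *$\gamma$ is nondecreasing, $\beta_0$ satisfies (1.3), and $\langle Av,v\rangle>m\|v\|_H^2$ for all $v\in V\setminus\{0\}$.*

(ii) *$B(U)$ is dense in $V^*$, and $u^*$ is an interior point of $\operatorname{dom}h$.*

*Proof.* Suppose that $\kappa=0$. Under (i) we have $S_-=\emptyset$ and $\eta\ge-m$, so (5.2) with $\phi=1$ gives $p=0$. Under (ii), the last line of (5.1) gives $(p,Bv)=0$ for all $v\in U$, and again $p=0$. Both contradict $\kappa+\|p\|_H=1$. □

For $\gamma=0$, $q=2$ and $N\le3$, condition (i) holds under the hypotheses of [2, Theorem 5.4]. After division by $\kappa$, Theorem 5.1 then gives the relations (5.9)–(5.12) of that paper.

The first example shows that the condition on $\nabla y^*$ in (a) cannot be omitted.

**Example 5.3.** Let $\Omega$ be the unit disc in $\mathbb R^2$. Take $A=-\Delta$, $\psi=-1$, $f=0$, $\beta_0=0$ and $\gamma=-\mathbf 1_{(1,\infty)}$. Let $U=\mathbb R$, $Bu=4u$, $g=0$ and $h(u)=\frac12(u-2)^2$. We claim that $y^*=1-|x|^2$, $u^*=1$ is a local optimal pair.

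Suppose that admissible pairs $(y,u)$ with $u>1$ approach $(y^*,u^*)$. Then $y=uy^*+A^{-1}(-\xi)$ with $0\le-\xi\le1$. The number $\delta=\max y-1$ is positive and is attained at a point $x_1$. Both $\delta$ and $x_1$ tend to zero.

The function $1+\delta-y$ is nonnegative, vanishes at $x_1$ and has bounded Laplacian. By Harnack's inequality it is at most $C|x-x_1|^2$ near $x_1$. Hence $\xi=-1$ on a disc of radius $c\sqrt\delta$ about $x_1$, and
$$\delta\ge y(0)-1\ge\frac1{2\pi}\int_\Omega(-\xi)\log\frac1{|x|}\,dx\ge\frac{c^2\delta}2\log\frac1{|x_1|+c\sqrt\delta}.$$
This is impossible for small $\delta$ and $|x_1|$. So $u\le1$ for all admissible pairs near $(y^*,u^*)$, which proves the claim.

Here $\Sigma=\{0\}$. If $(\kappa,p)\in[0,\infty)\times V$ satisfies (5.1), then $p$ is harmonic in $\Omega\setminus\{0\}$. Since a point has capacity zero, $p=0$. The last line of (5.1) then gives $\kappa=0$. Thus there is no nontrivial multiplier with $p\in V$.

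The second example shows that, in case (b), the set $\Sigma$ can carry a source term in the adjoint equation.

**Example 5.4.** Let $\Omega=(-1,1)$, and take $A,\psi,\beta_0,\gamma,g$ as in Example 5.3. Assume H(D) with $\nu=1$ and $f=3-|x|$. Put $y^*=1-x^2$ and $p=-u^*=1-|x|$. For an admissible pair near $(y^*,u^*)$,
$$h(u)-h(u^*)\ge-(p,u-u^*)=-2(y(0)-1)+(p,-\xi).$$
This is nonnegative if $y(0)\le1$. If $y(0)=1+\delta>1$, then $y>1$ on $(-4\delta,4\delta)$, because $y$ is close to $y^*$ in $C^1$. Hence $(p,-\xi)\ge4\delta$.

So $(y^*,u^*)$ is a local optimal pair. We have $\Sigma=\{0\}$ and $w=0$, while $Ap$ is twice the Dirac measure at $0$. Equation (5.3) holds in all of $\Omega$, in agreement with $\nabla y^*(0)=0$.

**Remark 5.5.** Theorem 5.1 answers the question in [2, Remark 4.7] for the obstacle problem with laws of the form (1.4), in cases (a) and (b), outside $\Sigma$. On $\Sigma$, the information about the adjoint equation is limited to (5.2) in case (a), and to (5.3) at the points of $\Omega_+$ in case (b). We do not claim strong stationarity. For $N\ge4$, our assumption $q>N/2$ is stronger than the $L^2$ assumption of [2]. It remains open whether, for general controls, a useful multiplier rule with $p\notin V$ holds without the condition on $\nabla y^*$.

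## References

[1] P.D. Panagiotopoulos, Hemivariational Inequalities, Applications in Mechanics and Engineering, Springer, Berlin, 1993.

[2] Z. Peng, K. Kunisch, Optimal control of elliptic variational-hemivariational inequalities, J. Optim. Theory Appl., 178 (2018) 1–25. Numbers of statements and formulas refer to the preprint version.

[3] F. Mignot, Contrôle dans les inéquations variationelles elliptiques, J. Funct. Anal., 22 (1976) 130–185.

[4] V. Barbu, Optimal Control of Variational Inequalities, Pitman, Boston, 1984.

[5] J.F. Bonnans, D. Tiba, Pontryagin's principle in the control of semilinear elliptic variational inequalities, Appl. Math. Optim., 23 (1991) 299–312.

[6] M. Miettinen, Approximation of Hemivariational Inequalities and Optimal Control Problems, Report 59, University of Jyväskylä, 1993.

[7] C. Christof, C. Clason, C. Meyer, S. Walther, Optimal control of a non-smooth semilinear elliptic equation, Math. Control Relat. Fields, 8 (2018) 247–276.

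[8] J.C. De los Reyes, C. Meyer, Strong stationarity conditions for a class of optimization problems governed by variational inequalities of the second kind, J. Optim. Theory Appl., 168 (2016) 375–409.

[9] C. Christof, C. Meyer, B. Schweizer, S. Turek, Strong stationarity for optimal control of variational inequalities of the second kind, Ergebnisberichte des Instituts für Angewandte Mathematik 626, TU Dortmund, 2020.

[10] C. Christof, Optimal control of semilinear elliptic partial differential equations with non-Lipschitzian nonlinearities, arXiv:2406.03110.

[11] C. Christof, C. Meyer, Sensitivity analysis for a class of $H_0^1$-elliptic variational inequalities of the second kind, Set-Valued Var. Anal., 27 (2019) 469–502.

[12] J.-L. Lions, Control of Distributed Singular Systems, Gauthier-Villars, Paris, 1985.

[13] J.F. Bonnans, E. Casas, Optimal control of semilinear multistate systems with state constraints, SIAM J. Control Optim., 27 (1989) 446–455.

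[14] B. Vexler, Optimal control of nonmonotone semilinear elliptic equations with possibly singular linearizations, arXiv:2611.36641.

[15] R. Monneau, G.S. Weiss, An unstable elliptic free boundary problem arising in solid combustion, Duke Math. J., 136 (2007) 321–341.

[16] K. Ito, K. Kunisch, Optimal control of elliptic variational inequalities, Appl. Math. Optim., 41 (2000) 343–364.

[17] F.H. Clarke, Optimization and Nonsmooth Analysis, Wiley, New York, 1983.

[18] M. Chipot, L.C. Evans, Linearisation at infinity and Lipschitz estimates for certain problems in the calculus of variations, Proc. Roy. Soc. Edinburgh Sect. A, 102 (1986) 291–303.

[19] L.A. Caffarelli, I. Peral, On $W^{1,p}$ estimates for elliptic equations in divergence form, Comm. Pure Appl. Math., 51 (1998) 1–21.

[20] S. Dipierro, A. Karakhanyan, E. Valdinoci, A free boundary problem driven by the biharmonic operator, Pure Appl. Anal., 2 (2020) 875–942.

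[21] D. Gilbarg, N.S. Trudinger, Elliptic Partial Differential Equations of Second Order, Springer, Berlin, 2001.

[22] Z. Shen, Periodic Homogenization of Elliptic Systems, Birkhäuser, Cham, 2018.
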